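\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\dl}{{\delta}}
\newcommand{\ep}{{\varepsilon}}
\newcommand{\NA}{\mathcal{N}(A)}

\title{A Short Convergence Proof for the Indratno--Ramm Schemes for Ill-conditioned Linear Algebraic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indratno and Ramm derived from the Dynamical Systems Method (DSM) an iterative scheme for a solvable linear algebraic system whose data contain noise of level $\dl$. They proved that the iterate at which an averaged discrepancy first falls to $C\dl^\ep$, where $C>1$ and $0<\ep<1$, tends to the minimal-norm solution as $\dl\to0$. A short proof of this theorem is given. It rests on the observation that a fixed multiple of the averaged discrepancy bounds the residual of the iterate. For a fixed matrix and fixed parameters the proof gives the error estimate $O(\dl^\ep)$, and it allows $\ep=1$. For $0<\ep<1$, convergence without a rate is also obtained for bounded operators in a Hilbert space. The second scheme of Indratno and Ramm is treated in the same way.
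\end{abstract}

\section{Introduction}
Let $A:\R^m\to\R^m$ be a linear operator, possibly singular, and let the equation
\begin{equation}\label{eq}
Au=f
\end{equation}
be solvable. Its minimal-norm solution $y$ is characterized by $Ay=f$ and $y\perp\NA$, where $\NA$ is the null-space of $A$. The task is to approximate $y$ from data $f_\dl$ satisfying
\begin{equation}\label{noise}
\|f_\dl-f\|\le\dl .
\end{equation}
Since we study the limit $\dl\to0$, we take $0<\dl\le1$. The norm in $\R^m$ is Euclidean, and we write
\[
Q:=AA^*,\qquad Q_a:=Q+aI,\qquad T_a:=A^*A+aI,\qquad a>0.
\]

When $A$ is ill-conditioned, equation \eqref{eq} has to be regularized. One version of Ramm's DSM \cite{Rbook} does this through the Cauchy problem
\[
\dot u=-u+T_{a(t)}^{-1}A^*f_\dl,\qquad u(0)=0,
\]
where $a(t)>0$ decays to zero. In \cite{Rdsm} the stopping time is determined from a weighted average of the discrepancies $a(s)\|Q_{a(s)}^{-1}f_\dl\|$. Hoang and Ramm \cite{HR} turned the Cauchy problem into an iteration by taking a step function for $a(t)$, and tested it numerically with a stopping rule based on the residual.

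Indratno and Ramm \cite{IR} chose $a(t)=a_n$ on $(t_{n-1},t_n]$, where
\[
a_n:=\alpha_0q^n,\qquad t_n:=-n\ln q,\qquad \alpha_0>0,\quad q\in(0,1).
\]
At the times $t_n$, the solution and the averaged discrepancy are then given by
\begin{align}
u_n^\dl&=qu_{n-1}^\dl+(1-q)T_{a_n}^{-1}A^*f_\dl, & u_0^\dl&=0,\label{scheme}\\
G_n&=qG_{n-1}+(1-q)a_n\|Q_{a_n}^{-1}f_\dl\|, & G_0&=0.\label{G}
\end{align}
Their stopping index is
\begin{equation}\label{rule}
n_\dl:=\min\{n\ge1:\ G_n\le C\dl^\ep\},\qquad C>1.
\end{equation}
Throughout, $A$, $f$, $\alpha_0$, $q$, $C$ and $\ep$ do not depend on $\dl$. The main theorem of \cite{IR}, Theorem 2.10, states that
\begin{equation}\label{goal}
\lim_{\dl\to0}\|u_{n_\dl}^\dl-y\|=0,
\end{equation}
provided that $\ep\in(0,1)$, $\|f_\dl\|>C\dl^\ep$ and $G_1>C\dl^\ep$. In \cite{IR2} the scheme is extended to finite-dimensional approximations of integral equations.

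The proof of \eqref{goal} in \cite{IR} goes through nine lemmas. It compares $u_n^\dl$ with the iterates for exact data, and proves that these converge by means of the spectral theorem and a summation lemma. It also studies the monotonicity of $G_n$, and shows that $n_\dl\to\infty$ and $\dl/\sqrt{a_{n_\dl}}\to0$.

Our proof of that theorem needs none of these steps. The residual $f_\dl-Au_n^\dl$ satisfies the vector form of recursion \eqref{G}, so its norm is at most a constant times $G_n$ (Lemma \ref{res}). Once the iteration is known to stop (Lemma \ref{stop}), the residual at the stopping index is therefore $O(\dl^\ep)$. The same holds for the error, because the error is orthogonal to $\NA$ (Theorem \ref{main}).

The point of this paper is Lemma \ref{res} and its use, which we have not found in earlier work. The tools are known. The identity that starts the induction in Lemma \ref{res} is used in \cite[Section 2.2]{HR} to estimate a regularization parameter. Lemma \ref{stop} is a variant of \cite[Lemma 2.4]{IR}, derived here from the classical minimizing property of Tikhonov regularization. Lemma \ref{weak} is the classical last step in the justification of Morozov's discrepancy principle. Both classical arguments can be found in \cite{Rdp}. Every lemma that we use is proved below.

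Section 2 contains the proof of the main theorem, which is complete at the end of Section 2.1. Although the theorem in \cite{IR} is formulated for matrices, its proof there does not depend on the dimension, so in Section 2.2 we show that our approach also covers bounded operators in a Hilbert space when $\ep<1$. Section 3 deals with the second scheme of \cite{IR}.

\section{Convergence of the first iterative scheme}
Since $T_aA^*=A^*Q_a$, the Tikhonov approximations and their residuals are
\begin{equation}\label{vd}
v_n:=T_{a_n}^{-1}A^*f_\dl=A^*Q_{a_n}^{-1}f_\dl,\qquad
d_n:=f_\dl-Av_n=a_nQ_{a_n}^{-1}f_\dl .
\end{equation}
In this notation \eqref{scheme} and \eqref{G} read
\begin{equation}\label{rec}
u_n^\dl=qu_{n-1}^\dl+(1-q)v_n,\qquad G_n=qG_{n-1}+(1-q)\|d_n\|.
\end{equation}

\begin{lem}\label{res}
Let $K:=(1+\|A\|^2/\alpha_0)/(1-q)$. Then
\begin{equation}\label{key}
\|f_\dl-Au_n^\dl\|\le KG_n,\qquad n\ge1.
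\end{equation}
\end{lem}
\begin{proof}
By \eqref{rec}, the residual $r_n:=f_\dl-Au_n^\dl$ satisfies $r_n=qr_{n-1}+(1-q)d_n$. By \eqref{vd}, $r_0=f_\dl=d_1+a_1^{-1}Qd_1$. Hence $r_1=d_1+\alpha_0^{-1}Qd_1$. As $G_1=(1-q)\|d_1\|$, this gives \eqref{key} for $n=1$. If $n\ge2$ and \eqref{key} holds for $n-1$, then, since $K\ge1$,
\[
\|r_n\|\le qKG_{n-1}+(1-q)\|d_n\|\le KG_n .\qedhere
\]
\end{proof}

\subsection{Stopping criterion and the main theorem}

\begin{lem}\label{stop}
Let $Ay=f$ and let \eqref{noise} hold. Then
\begin{equation}\label{Gup}
G_n\le\dl+2\sqrt{a_n}\,\|y\|,\qquad n\ge0.
\end{equation}
\end{lem}
\begin{proof}
The element $v_n$ minimizes the convex functional $\|f_\dl-Av\|^2+a_n\|v\|^2$, because it solves the normal equation $T_{a_n}v=A^*f_\dl$. Comparison with $v=y$ gives
\begin{equation}\label{tikh}
\|d_n\|^2+a_n\|v_n\|^2\le\dl^2+a_n\|y\|^2 ,
\end{equation}
so $\|d_n\|\le\dl+\sqrt{a_n}\,\|y\|$. Estimate \eqref{Gup} is trivial for $n=0$. If it holds for $n-1$, then \eqref{rec} and $q\sqrt{a_{n-1}}=\sqrt q\sqrt{a_n}$ yield
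\[
G_n\le\dl+(2\sqrt q+1-q)\sqrt{a_n}\,\|y\|,
\]
and $2\sqrt q+1-q=2-(1-\sqrt q)^2\le2$.
\end{proof}

\begin{thm}\label{main}
Let $A:\R^m\to\R^m$ be linear, $Ay=f$, $y\perp\NA$, and $\|f_\dl-f\|\le\dl$ with $0<\dl\le1$. Fix $\alpha_0>0$, $q\in(0,1)$, $C>1$ and $\ep\in(0,1]$. Then the index $n_\dl$ in \eqref{rule} exists, and \eqref{goal} holds. Moreover, if $A\ne0$ and $\sigma$ is the smallest positive singular value of $A$, then
\begin{equation}\label{rate}
\|u_{n_\dl}^\dl-y\|\le\frac{KC\dl^\ep+\dl}{\sigma}.
\end{equation}
\end{thm}
\begin{proof}
The index $n_\dl$ exists by \eqref{Gup}, since $a_n\to0$ and $\dl<C\dl^\ep$. By \eqref{key},
\begin{equation}\label{image}
\|A(u_{n_\dl}^\dl-y)\|\le KG_{n_\dl}+\|f_\dl-f\|\le KC\dl^\ep+\dl .
\end{equation}
By \eqref{vd} and \eqref{rec}, every $u_n^\dl$ lies in the range of $A^*$, so $u_{n_\dl}^\dl-y\perp\NA$. If $A=0$, this means that $u_{n_\dl}^\dl=y$. Otherwise $\sigma\|x\|\le\|Ax\|$ for all $x\perp\NA$, and \eqref{image} gives \eqref{rate}, hence \eqref{goal}.
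\end{proof}

Theorem \ref{main} contains \cite[Theorem 2.10]{IR}. The assumptions $\|f_\dl\|>C\dl^\ep$ and $G_1>C\dl^\ep$ made there are not needed, and $\ep=1$ is allowed.

\subsection{Bounded operators in a Hilbert space}
For an ill-conditioned matrix the constant in \eqref{rate} can be very large, and in infinite dimensions there may be no $\sigma>0$ at all. However, the proofs of Lemmas \ref{res} and \ref{stop}, of the existence of $n_\dl$, and of \eqref{image} apply unchanged to a bounded linear operator in a Hilbert space $H$. Only the last step, which uses $\sigma$, has to be replaced.

\begin{lem}\label{weak}
Let $A$ be a bounded linear operator in $H$, and $y\perp\NA$. If $Ax_\dl\to Ay$ and $\limsup\|x_\dl\|\le\|y\|$ as $\dl\to0$, then $x_\dl\to y$.
\end{lem}
\begin{proof}
For each $z\in H$ we have $\langle x_\dl-y,A^*z\rangle=\langle Ax_\dl-Ay,z\rangle\to0$. The elements $x_\dl$ are bounded for small $\dl$, and $y$ lies in the closure of the range of $A^*$. Hence $\langle x_\dl-y,y\rangle\to0$. The claim now follows from
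\[
\|x_\dl-y\|^2=\|x_\dl\|^2-\|y\|^2-2\operatorname{Re}\langle x_\dl-y,y\rangle .\qedhere
\]
\end{proof}

\begin{thm}\label{hilbert}
Let $A$ be a bounded linear operator in $H$, $Ay=f$, $y\perp\NA$, and $\|f_\dl-f\|\le\dl$ with $0<\dl\le1$. Fix $\alpha_0>0$, $q\in(0,1)$, $C>1$ and $\ep\in(0,1)$. Then the index $n_\dl$ in \eqref{rule} exists, and \eqref{goal} holds.
\end{thm}
\begin{proof}
As noted above, $n_\dl$ exists and \eqref{image} holds. If $n_\dl\ge2$, then
\[
C\dl^\ep<G_{n_\dl-1}\le\dl^\ep+2\|y\|\sqrt{a_{n_\dl}/q}
\]
by \eqref{rule} and \eqref{Gup}. Including the case $n_\dl=1$, we obtain
\begin{equation}\label{small}
\frac{\dl}{\sqrt{a_{n_\dl}}}\le\max\left\{\frac{\dl}{\sqrt{a_1}},\ \frac{2\|y\|\,\dl^{1-\ep}}{(C-1)\sqrt q}\right\}\to0\quad\text{as }\dl\to0.
\end{equation}
The iterate $u_n^\dl$ is a convex combination of $0,v_1,\dots,v_n$. By \eqref{tikh}, each of these elements has norm at most $\|y\|+\dl/\sqrt{a_n}$. Thus $\limsup_{\dl\to0}\|u_{n_\dl}^\dl\|\le\|y\|$. In view of \eqref{image}, Lemma \ref{weak} applies to $x_\dl=u_{n_\dl}^\dl$.
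\end{proof}

\section{Convergence of the second iterative scheme}
The second scheme of \cite{IR} and its stopping rule, analyzed there with $\alpha_0=1$, are
\begin{gather}
w_{n+1}^\dl=a_nT_{a_n}^{-1}w_n^\dl+T_{a_n}^{-1}A^*f_\dl,\qquad w_1^\dl=0,\label{scheme2}\\
k_\dl:=\min\{n\ge1:\ \|d_n\|\le C\dl^\ep\},\label{rule2}
\end{gather}
with $d_n$ as in \eqref{vd}. Scheme \eqref{scheme2} is nonstationary iterated Tikhonov regularization, and the product formulas used below are standard for it; see \cite{HG}. Again the quantity in the stopping rule controls the residual.

\begin{lem}\label{res2}
Let $A$ be a bounded linear operator in $H$, and $L:=(1+\|A\|^2/\alpha_0)/q$. Then $w_n^\dl\perp\NA$ and
\begin{equation}\label{key2}
\|f_\dl-Aw_n^\dl\|\le L\|d_n\|,\qquad n\ge1.
\end{equation}
\end{lem}
\begin{proof}
Put $s_n:=f_\dl-Aw_n^\dl$ and $B_n:=a_nQ_{a_n}^{-1}$. The operators $B_n$ commute, and $0\le B_n\le I$. Scheme \eqref{scheme2} can be written as $w_{n+1}^\dl=w_n^\dl+A^*Q_{a_n}^{-1}s_n$. Hence $w_n^\dl\perp\NA$ and $s_{n+1}=B_ns_n$.

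For $n=1$, estimate \eqref{key2} follows from $s_1=f_\dl=d_1+a_1^{-1}Qd_1$. For $n\ge2$ we have
\[
qd_{n-1}=Q_{a_{n-1}}^{-1}Q_{a_n}d_n=\bigl(I-(1-q)B_{n-1}\bigr)d_n,
\]
and therefore
\[
\|s_n\|=\|B_1\cdots B_{n-1}f_\dl\|\le\|d_{n-1}\|\le q^{-1}\|d_n\|\le L\|d_n\| .\qedhere
\]
\end{proof}

The next theorem contains \cite[Theorem 3.6]{IR}.

\begin{thm}\label{second}
Under the assumptions of Theorem \ref{main} or of Theorem \ref{hilbert}, the index $k_\dl$ in \eqref{rule2} exists and $\lim_{\dl\to0}\|w_{k_\dl}^\dl-y\|=0$. Under the assumptions of Theorem \ref{main}, with $A\ne0$, one has $\|w_{k_\dl}^\dl-y\|\le(LC\dl^\ep+\dl)/\sigma$.
\end{thm}
\begin{proof}
By \eqref{tikh}, estimate \eqref{Gup} holds for $n\ge1$ with $\|d_n\|$ in place of $G_n$. So $k_\dl$ exists, and Lemma \ref{res2} gives
\[
\|A(w_{k_\dl}^\dl-y)\|\le LC\dl^\ep+\dl,\qquad w_{k_\dl}^\dl-y\perp\NA .
\]
For a matrix the assertions follow as in Theorem \ref{main}.

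Now let the assumptions of Theorem \ref{hilbert} hold. The derivation of \eqref{small}, with $\|d_n\|$ in place of $G_n$, shows that $\dl/\sqrt{a_{k_\dl}}\to0$. From \eqref{scheme2} and $Ay=f$ we get
\[
w_{n+1}^\dl-y=a_nT_{a_n}^{-1}(w_n^\dl-y)+T_{a_n}^{-1}A^*(f_\dl-f).
\]
Here $0\le a_nT_{a_n}^{-1}\le I$ and $\|T_a^{-1}A^*\|^2=\|T_a^{-1}A^*AT_a^{-1}\|\le1/a$. Put $P_n:=\prod_{j=1}^{n-1}a_jT_{a_j}^{-1}$, with $P_1=I$. Iterating from $w_1^\dl-y=-y$, we find
\[
\|w_n^\dl-(I-P_n)y\|\le\sum_{j=1}^{n-1}\frac{\dl}{\sqrt{a_j}}\le\frac{\dl}{(1-\sqrt q)\sqrt{a_n}}.
\]
The factors of $P_n$ commute, so $0\le P_n\le I$ and $\|(I-P_n)y\|\le\|y\|$. Hence $\limsup_{\dl\to0}\|w_{k_\dl}^\dl\|\le\|y\|$, and Lemma \ref{weak} completes the proof.
\end{proof}

\section{Conclusion}
Neither stopping rule of \cite{IR} computes the residual of the iterate, but by \eqref{key} and \eqref{key2} each of them controls it. For a solvable system with a fixed matrix, and $0<\ep\le1$, this gives convergence with error $O(\dl^\ep)$ as soon as the iteration is known to stop. For a bounded operator in a Hilbert space, and $0<\ep<1$, one further estimate, on the norm of the iterate, gives convergence without a rate. In neither setting does one need convergence of the iterates for exact data or divergence of the stopping index. The algorithms themselves are unchanged, and numerical experiments with them can be found in \cite[Section 4]{IR}.

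\end{document}
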